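# Sharp Convergence Rates for Neuro-symbolic Learning of Logical Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2023) train a neural network and a set of cardinality constraints as a game, coupled by a symbol grounding step with weight $\alpha$. Their main theorem bounds both squared gradients by $O(K^{-1/2})$ after $K$ iterations. Its proof takes $\alpha\gtrsim K^2$ or $\alpha\lesssim K^{-2}$ and omits the Boolean constraints. We determine the exact rate in that setting. With suitable step sizes the same updates attain $O(K^{-1}+\alpha^{-4})$, and no algorithm does better. The rate therefore improves to $1/K$, for which $\alpha\gtrsim K^{1/4}$ is necessary and sufficient. The lower bound also disproves the original claim for decreasing $\alpha$. We then restore the Boolean constraints on the rules. Randomized rounding gives convergence at every fixed $\alpha$, at rate $O(K^{-2/3})$ with variance reduction, once the concave penalty exceeds its exactness threshold by order $1/\alpha$. This margin is also optimal.

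## 1 Introduction

A neuro-symbolic system reads symbols from raw input with a neural network and reasons about them with logical constraints. Li et al. [1] learn both components without observing the symbols. Their algorithm fits the constraints to the predictions, corrects the predictions towards the constraints, and trains the network on the corrected symbols. A weight $\alpha$ controls how close the correction stays to the prediction.

The two learners minimize different objectives, so convergence is not automatic. Theorem 1 of [1] states that both expected squared gradients are $O(K^{-1/2})$ when $\alpha$ increases or decreases. We know of no later improvement. The proof treats one rule, drops the Boolean constraints, and assumes $\rho(1-\rho)=O(K^{-2})$ for $\rho=\alpha/(\alpha+\|w\|^2)$. The experiments use many Boolean rules and $\alpha=0.5$.

In this paper we improve the rate, find the exact requirement on $\alpha$, and treat Boolean rules. All upper bounds hold for any number of rules.

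| Result | Weight $\alpha$ | Rules | Network, squared gradient | Constraints, squared residual |
|---|---|---|---|---|
| [1, Theorem 1] | $\gtrsim K^2$ | real | $K^{-1/2}$ | $K^{-1/2}$ |
| Theorem 1, same updates | $\gtrsim K^{1/4}$ | real, or in $[0,1]$ | $K^{-1}$ | $K^{-1}$ |
| Theorem 3, rounding and variance reduction, batch size $O(\log K)$ | fixed | Boolean | $K^{-2/3}$ | $K^{-1}$ |

Theorem 2 shows that both exponents in the second row are optimal. Theorem 4 shows that the penalty margin needed for the third row has the optimal order in $\alpha$. Both construct games with no approximately stationary point below an explicit error level, so they apply to every algorithm.

*Organization.* Section 2 sets up the problem. Section 3 gives the algorithms and theorems. Sections 4–6 contain related work, limitations and the conclusion. The proofs are in the appendices.

## 2 Neuro-symbolic Learning Framework

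An example $\xi=(x,y)\sim\mathcal D$ has a label $y\in\{0,1\}^v$. The network predicts $f_\theta(x)\in[0,1]^u$, with $\theta\in\mathbb R^d$. Put $n=u+v$ and $s_\theta=(f_\theta(x);y)$. We write $e$ for an all-one vector, $\Pi$ for Euclidean projection, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms.

**Assumption.** For every $x$, each coordinate $f_j$ of $\theta\mapsto f_\theta(x)$ maps $\mathbb R^d$ into $[0,1]$ and has an $H$-Lipschitz gradient.

On a finite training set, this smoothness is equivalent to smoothness of the training loss for all Boolean targets: subtract the losses of two targets that differ in one bit. No separate variance assumption is needed.

### 2.1 Logical Constraint Learning

The $m$ rules are described by $\phi=(W,b)$ in a compact box $\Phi$. The standard choice is $W\in[0,1]^{m\times n}$, with $b$ either preset or learned in $[0,n]^m$. For $\lambda>0$ and a trust region centre $W^\circ\in[0,1]^{m\times n}$, the loss is
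$$\ell_2(\phi;\theta)=\mathbb E\|Ws_\theta-b\|^2+\lambda\|W-W^\circ\|^2 .$$
Boolean entries are encouraged by the difference-of-convex (DC) penalty $t_1p(W)$, where $t_1\ge0$ and $p(W)=\sum_{ij}W_{ij}(1-W_{ij})$. We measure stationarity by
$$R(\theta,\phi)=\big\|\phi-\Pi_\Phi\big(\phi-\nabla_\phi[\ell_2+t_1p]\big)\big\| .$$
Without the box and the penalty, this is the quantity $\|\nabla_\phi\ell_2\|$ of [1].

### 2.2 Neural Network Learning

Let $\mathcal Z$ be $[0,1]^u$ or a larger compact box, and let $t_2\ge0$. The grounding of $f=f_\theta(x)$ is
$$\bar z=\arg\min_{z\in\mathcal Z}\ \|W(z;y)-b\|^2+\alpha\|z-f\|^2+t_2(e-2f)^{\mathsf T}z. \tag{1}$$
The last term is the DC penalty linearized at the prediction. The network loss $\ell_1=\mathbb E\|\bar z-f_\theta(x)\|^2$ is differentiated with $\bar z$ held fixed, which gives
$$G_\alpha(\theta,\phi)=\nabla_\theta\ell_1=2\,\mathbb E\sum_j(f_j-\bar z_j)\nabla f_j .$$
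The setting analysed in [1] has $t_1=t_2=0$ and no boxes. Appendix B shows that it is a special case of ours.

**Constants.** The upper bounds assume $\alpha\ge\alpha_{\min}$ for an arbitrary fixed $\alpha_{\min}>0$. Their constants $C$ depend only on $m,n,H,\lambda,t_2,\alpha_{\min}$ and the boxes, and also on $t_1$ in Proposition 2 and Theorem 1. They do not depend on $K,\alpha,d$, the batch size or the starting point in $\mathbb R^d\times\Phi$.

## 3 Algorithms and Analysis

The analysis uses the value of the grounding problem as an approximate potential. Put $a=\alpha+t_2$ and
$$\psi_\alpha(\theta,\phi;\xi)=\min_{z\in\mathcal Z}\big\{\|W(z;y)-b\|^2+t_2p(z)+a\|z-f_\theta(x)\|^2\big\},$$
$$\Psi_\alpha=\mathbb E\psi_\alpha+\lambda\|W-W^\circ\|^2 .$$

**Proposition 1.** *On $\mathbb R^d\times\Phi$ the following hold.*

1. *$\nabla_\theta\psi_\alpha=2a\sum_j(f_j-\bar z_j)\nabla f_j$, so $\nabla_\theta\Psi_\alpha=aG_\alpha$.*
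2. *$\|\nabla_\phi\Psi_\alpha-\nabla_\phi\ell_2\|\le C/\alpha$.*
3. *$|\psi_\alpha|\le C$, $\|\nabla\psi_\alpha\|\le C$, and $\nabla\psi_\alpha$ is $L$-Lipschitz for some $1\le L\le C$.*
4. *$0\le\Psi_{\alpha'}-\Psi_\alpha\le C(1/\alpha-1/\alpha')$ for $\alpha'\ge\alpha$.*

*Remarks.* Near the boundary of the cube, $\psi_\alpha$ can have curvature of order $\alpha$ in the prediction. Part 3 is still uniform in $\alpha$, because the network's gradient is small there.

**Proposition 2.** *Let $t_1<\lambda$ and $\mu=\min\{1,2(\lambda-t_1)/(2n+1)\}$. Then $\ell_2+t_1p$ is $\mu$-strongly convex in $\phi$, and its minimizer $\phi^*(\theta)$ over $\Phi$ satisfies*
$$R(\theta,\phi)/C\le\|\phi-\phi^*(\theta)\|\le C\,R(\theta,\phi),$$
*with $C$ independent of $\Phi$.*

Both propositions are proved in Appendix A.

### 3.1 Algorithms

**The original updates.** Iteration $k$ draws $N$ independent examples, with batch average $\hat{\mathbb E}$ and batch loss $\hat\ell_2$. The constraints take a proximal point step:
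$$\phi^{k+1}=\arg\min_{\phi\in\Phi}\ \hat\ell_2(\phi;\theta^k)+t_1\langle\nabla p(W^k),W\rangle+\tfrac1{2\gamma}\|\phi-\phi^k\|^2. \tag{2}$$
The same batch is grounded by (1) at $(\theta^k,\phi^{k+1})$, and the network takes the step
$$\theta^{k+1}=\theta^k-2\eta\,\hat{\mathbb E}\sum_j(f_j-\bar z_j)\nabla f_j. \tag{3}$$

**Boolean constraint learning.** Here $b$ is preset, the box for $W$ is $[0,1]^{m\times n}$, and $W^k$ is Boolean. Let $\widetilde W$ solve (2) with $\gamma=1$, and draw independently
$$W^{k+1}_{ij}\sim\mathrm{Bernoulli}(\widetilde W_{ij}). \tag{4}$$

**Variance-reduced network training.** Together with (4), we may replace (3) by the PAGE estimator [2], restarted whenever a rule changes. Let $B=\lceil K^{2/3}\rceil$ and $\beta=1/(2L\sqrt B)$. To *refresh* $\hat g$ is to set it to the average of $\nabla_\theta\psi_\alpha$ over $B$ new examples at the current point. Begin with a refresh, and after each step (4) proceed as follows.

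- If $W^{k+1}\ne W^k$, set $\theta^{k+1}=\theta^k$ and refresh.
- Otherwise set $\theta^{k+1}=\theta^k-\beta\hat g^k$. Refresh with probability $1/B$. With the remaining probability, draw one new $\xi$ and set
$$\hat g^{k+1}=\hat g^k+\nabla_\theta\psi_\alpha(\theta^{k+1},W^k;\xi)-\nabla_\theta\psi_\alpha(\theta^k,W^k;\xi).$$

### 3.2 Theoretical Analysis

Throughout, $K\ge2$ and $\tau$ is uniform on $\{0,\dots,K-1\}$, independently of everything else.

**Theorem 1.** *Run (2)–(3) with any batch size, deterministic weights $\alpha\le\alpha_0\le\alpha_1\le\cdots$, and step sizes $\gamma=K^{-1/2}$ and $\eta_k=(\alpha_k+t_2)\gamma$.*

*(a) For all $t_1,t_2\ge0$,*
$$\mathbb E\big[\alpha_\tau^2\|G_{\alpha_\tau}(\theta^\tau,\phi^\tau)\|^2+R(\theta^\tau,\phi^\tau)^2\big]\le C(K^{-1/2}+\alpha^{-2}).$$

*(b) Let $t_1<\lambda$. Stop the network at time $\tau$ and take $K$ more steps (2), with $\gamma_j=1/(\mu(j+2))$ for $j=0,\dots,K-1$. The result $\hat\phi$ satisfies*
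$$\mathbb E\,R(\theta^\tau,\hat\phi)^2\le \frac CK,\qquad \mathbb E\big[\alpha_\tau^2\|G_{\alpha_\tau}(\theta^\tau,\hat\phi)\|^2\big]\le C(K^{-1/2}+\alpha^{-2}).$$
*In particular, after at most $2K$ iterations,*
$$\mathbb E\big[\|G_{\alpha_\tau}\|^2+R^2\big]\le C(K^{-1}+\alpha^{-4}).$$

*Remarks.* The proof is in Appendix B. For $\alpha\ge K^{1/4}$, both quantities in [1, Theorem 1] become $O(1/K)$.

The factor $\alpha_\tau^2$ matters. We have $\|G_\alpha\|\le C/\alpha$ everywhere, so for $\alpha\gtrsim K^2$ the original network bound holds even without training. The rescaled gradient $\alpha G_\alpha$ is not automatically small, and Theorem 1 shows that it also tends to zero.

Next we show that neither term can be improved.

**Theorem 2.** *Let $t_1=t_2=0$ and $\lambda>0$. Let $b$ be preset to $e$ or learned, and use the standard boxes, larger boxes or none. There is $c=c(\lambda)>0$ such that the following hold.*

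*(a) There is an instance with $m=3$, $u=4$, $d=1$ and six examples on which, for all $\alpha>0$ and all $(\theta,\phi)$,*
$$(1+\alpha)|G_\alpha(\theta,\phi)|+R(\theta,\phi)\ge\frac{c}{1+\alpha}.$$
*Hence $G_\alpha^2+R^2\ge \frac12c^2(1+\alpha)^{-4}$ everywhere.*

*(b) Every algorithm that sees $S\ge1$ independent examples has $\mathbb E R^2\ge c/S$ on some instance with $m=u=v=1$.*

*Remarks.* The proof is in Appendix C. For fixed batch size and $\alpha\ge\alpha_{\min}$, Theorems 1 and 2 give the minimax rate $\Theta(K^{-1}+\alpha^{-4})$.

Part (a) also disproves the decreasing-$\alpha$ half of [1, Theorem 1]. Moving $W^\circ$ by $\epsilon$ leaves $G_\alpha$ unchanged and changes $R$ by at most $2\lambda\epsilon$. For bounded $\alpha$, a constant lower bound therefore persists with positive probability under the uniformly random centre of [1]. Evaluating the two residuals one proximal step apart, as [1] does, changes $R$ by only $O(\gamma)$.

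The gap in the original proof is the decrease produced by grounding. For a rule with residual $\Delta$, it equals $(1-\rho)\|\Delta\|^2$ rather than $2\rho(1-\rho)\|\Delta\|^2$, and does not vanish as $\alpha\to0$.

We now turn to Boolean rules. Define
$$t_*=\lambda+\sup_\theta\max_j\mathbb E\,s_{\theta,j}^2\le1+\lambda .$$
This is the exact penalty threshold $\delta_{\max}$ of [1, Appendix A], taken uniformly in $\theta$. For Boolean $W$, put
$$V_{ij}=\big(-(1-2W_{ij})\,\partial_{W_{ij}}\ell_2-t_1\big)_+,\qquad V=\sum_{ij}V_{ij}.$$
Then $V=0$ is the stationarity condition of [1, Proposition 2], and $R^2=\sum_{ij}\min\{1,V_{ij}\}^2\le V$.

**Theorem 3.** *There is a constant $C_1$ with the following property. Fix $\alpha\ge\alpha_{\min}$, preset $b$, and let $t_1=t_*+\delta$ with*
$$\delta\ge C_1\Big(\frac1\alpha+\frac1{K^{1/3}}+\sqrt{\frac{\log K}{N}}\Big). \tag{5}$$
*Start from any network and any Boolean matrix, and update the rules by (4). Train the network either by (3) with $\eta=a/\sqrt K$, or with variance reduction. Then every $W^k$ is Boolean, the expected total number of bit flips is at most $C/\delta$, and at $(\theta^\tau,W^\tau)$,*
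$$\mathbb E R^2\le\mathbb E V\le\frac{C}{\delta K},\qquad \mathbb E\big[\alpha^2\|G_\alpha\|^2\big]\le\begin{cases}CK^{-1/2}&\text{with (3)},\\ CK^{-2/3}&\text{with variance reduction.}\end{cases}$$
*The expected number of examples used is at most $(N+C)K$.*

*Remarks.* The proof is in Appendix D. There is no error floor, although $\alpha$ is constant. Every fixed $\alpha$, including $0.5$, is covered by a constant $\delta$ and $N=O(\log K)$. Conversely, any prescribed $\delta>0$ is covered, for large $K$, by a constant $\alpha=O(1/\delta)$. Since the starting point is arbitrary, any annealing phase may come first.

A very large $t_1$ makes every Boolean matrix stationary, so $\delta$ should be as small as possible. The term $1/\alpha$ in (5) cannot be reduced.

**Theorem 4.** *There are absolute constants $c,\bar\alpha>0$ such that, for each $\alpha\ge\bar\alpha$, some instance with $m=u=3$, $v=d=H=1$, $\lambda=9$, $t_2=0$ and $b=e$ has the following property. If $t_1\le t_*+c/\alpha$, then*
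$$\alpha|G_\alpha(\theta,W)|+R(\theta,W)\ge c/\alpha$$
*for every $\theta$ and every Boolean $W$.*

The proof is in Appendix E.

## 4 Related Work

**Neuro-symbolic learning.** The game, the updates (1)–(3), and the use of the grounding objective as a Lyapunov function are due to Li et al. [1], the closest earlier work.

**Biased gradients and near-potential games.** Ajalloeian and Stich [3] show that SGD with additive bias $\zeta$ reaches squared gradient $O(\zeta^2)$, and that this is tight for SGD. Li and Wai [4] obtain related floors in nonconvex performative prediction. Our lower bound concerns every point of the game, so a different algorithm cannot avoid it. Theorem 3 uses a principle from near-potential games [5]: a move that gains more than the potential's error must decrease the potential.

**Stochastic optimization.** Theorem 1 uses the random stopping of Ghadimi and Lan [6], the Moreau envelope argument of Davis and Drusvyatskiy [7], and the classical $1/j$ step size for strongly convex problems. Proposition 1 uses Glaeser's inequality [8]. The variance reduction and its Lyapunov function come from [2].

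**Rounding.** Randomized rounding goes back to Raghavan and Thompson [9]. The guarantees of H. Li et al. [10] for stochastically rounded training contain a discretization floor. Q. Li and Hao [11] use a regularizer to suppress noisy flips of binary weights. In our analysis, the linearized DC penalty pays for the rounding variance, the sampling error and the mismatch between the two objectives.

## 5 Limitations

**Scope.** The results concern stationarity and do not imply recovery of the true rules. The grounding (1) is DC-penalized but need not be Boolean. Theorem 3 presets $b$, as [1] recommends. Its constant $C_1$ grows with $m$ and $n$, so for small $\alpha$ the guarantee on $W$ can be weak.

**Sharpness.** Theorem 2 is a worst-case statement over instances and centres. For $t_1\ge\lambda$ outside condition (5), we prove only Theorem 1(a). We do not claim that the exponent $2/3$ is optimal for this class.

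## 6 Conclusion

The relaxed learning game has minimax stationarity rate $\Theta(K^{-1}+\alpha^{-4})$, and the original updates attain it. At fixed $\alpha$ this game can lack approximate stationary points altogether. Boolean rules with a penalty margin of order $1/\alpha$ restore convergence, and a margin of smaller order does not suffice.

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

Smoothness gives $0\le f_j(\theta-\nabla f_j/H)\le f_j-\|\nabla f_j\|^2/(2H)$. Applying the same argument to $1-f_j$, we obtain
$$\|\nabla f_j\|^2\le2H\min\{f_j,1-f_j\}\le H. \tag{6}$$

Let $h(z,\phi)=\|W(z;y)-b\|^2+t_2p(z)$. Since $p(z)+\|z-f\|^2=(e-2f)^{\mathsf T}z+\|f\|^2$, the problem defining $\psi_\alpha$ is (1) up to a term free of $z$. It is $2\alpha$-strongly convex, so Danskin's theorem gives part 1, together with
$$\nabla_\phi\psi_\alpha=\nabla_\phi h(\bar z,\phi),\qquad\partial_\alpha\psi_\alpha=\|\bar z-f\|^2 .$$
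Strong convexity also gives $2\alpha\|\bar z-\bar z'\|\le2a\|f-f'\|+C\|\phi-\phi'\|$. Thus $\bar z$, $\nabla_\phi\psi_\alpha$ and $h_j:=\partial_{z_j}h(\bar z,\phi)$ are bounded and $C$-Lipschitz in $(\theta,\phi)$.

Write $\mathcal Z=\prod_j[l_j,r_j]$ and $g_j=2a(f_j-\bar z_j)$. The optimality condition $\bar z=\Pi_{\mathcal Z}(f-\nabla_zh(\bar z,\phi)/(2a))$ reads
$$g_j=\operatorname{median}\{2a(f_j-r_j),\ h_j,\ 2a(f_j-l_j)\}.$$
The first entry is nonpositive and the last is nonnegative. So $|g_j|\le|h_j|\le C$ and $\|\bar z-f\|\le C/\alpha$. Comparing $\nabla_\phi h$ at $\bar z$ and at $f$ proves part 2. Integrating $\partial_\alpha\psi_\alpha\le C/\alpha^2$ proves part 4. Boundedness of $\psi_\alpha$ and $\nabla\psi_\alpha$ also follows.

It remains to show that $\nabla_\theta\psi_\alpha=\sum_jg_j\nabla f_j$ is $C$-Lipschitz. Along a unit-speed segment in $\mathbb R^d\times\Phi$, the three entries of the median are Lipschitz. At almost every point, $g_j'$ is the derivative of an entry that equals $g_j$ there.

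If that entry is $h_j$, then $|g_j'|\,\|\nabla f_j\|\le C$. Otherwise $2a\min\{f_j,1-f_j\}\le|g_j|\le C$, and (6) gives
$$|g_j'|\,\|\nabla f_j\|\le2a\|\nabla f_j\|^2\le4aH\min\{f_j,1-f_j\}\le C.$$
The other term in the product rule is at most $|g_j|H\le C$. Integrating along the segment proves part 3. ∎

### A.2 Proof of Proposition 2

The Hessian form in a direction $(X,w)$ is $2\mathbb E\|Xs_\theta-w\|^2+2(\lambda-t_1)\|X\|^2$. Since $\|s_\theta\|^2\le n$,
$$\|X\|^2+\|w\|^2\le2\|Xs_\theta-w\|^2+(2n+1)\|X\|^2 .$$
This proves strong convexity. The Hessian is also bounded by some $L'$ independent of $\Phi$.

Let $g$ and $g^*$ be the gradients at $\phi$ and $\phi^*$. Put $\Delta=\phi-\phi^*$ and $r=\phi-\Pi_\Phi(\phi-g)$. Nonexpansiveness gives $\|r\|\le(2+L')\|\Delta\|$.

The projection inequality gives $\langle g-r,\Delta-r\rangle\le0$, and optimality gives $\langle g^*,\Delta-r\rangle\ge0$. Subtracting,
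$$\mu\|\Delta\|^2\le\langle g-g^*,\Delta\rangle\le\langle g-g^*,r\rangle+\langle r,\Delta\rangle\le(1+L')\|\Delta\|\,\|r\|.\qquad∎$$

## B Proof of Theorem 1

**Notation.** Let $\omega=(\theta,\phi)$, $\Omega=\mathbb R^d\times\Phi$ and $F_k=\Psi_{\alpha_k}+t_1p(W)$. By Proposition 1, the $F_k$ are uniformly bounded and have $\Lambda$-Lipschitz gradients, with $1\le\Lambda\le C$. Write $\mathbb E_k$ for expectation given the history before iteration $k$.

**One iteration.** By the optimality condition of (2) and Proposition 1(1), we have $\omega^{k+1}=\Pi_\Omega(\omega^k-\gamma\nu^k)$, where
$$\nu^k=\Big(\hat{\mathbb E}\nabla_\theta\psi_{\alpha_k}(\theta^k,\phi^{k+1};\xi),\ \ \nabla\hat\ell_2(\phi^{k+1};\theta^k)+t_1\nabla p(W^k)\Big).$$
Since $\|\nu^k\|\le C$, we have $\|\phi^{k+1}-\phi^k\|\le C\gamma$. Replacing $\phi^{k+1}$ by $\phi^k$ therefore changes $\nu^k$ by at most $C\gamma$, and it makes both batch averages unbiased. With Proposition 1(2),
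$$\|\mathbb E_k\nu^k-\nabla F_k(\omega^k)\|\le\chi:=C(\gamma+1/\alpha).$$

**Part (a).** Define
$$\mathcal M_k(\omega)=\min_{\omega'\in\Omega}\{F_k(\omega')+\Lambda\|\omega'-\omega\|^2\}.$$
Let $\bar\omega$ be the minimizer at $\omega^k$, and put $r_k=\|\omega^k-\bar\omega\|$. Smoothness and minimality give
$$\langle\nabla F_k(\omega^k),\omega^k-\bar\omega\rangle\ge F_k(\omega^k)-F_k(\bar\omega)-\tfrac\Lambda2r_k^2\ge\tfrac\Lambda2r_k^2 .$$
By nonexpansiveness of the projection,
$$\begin{aligned}\mathbb E_k\mathcal M_k(\omega^{k+1})&\le F_k(\bar\omega)+\Lambda\,\mathbb E_k\|\omega^k-\gamma\nu^k-\bar\omega\|^2\\&\le\mathcal M_k(\omega^k)-\Lambda^2\gamma r_k^2+2\Lambda\gamma\chi r_k+C\gamma^2\\&\le\mathcal M_k(\omega^k)-\tfrac12\Lambda^2\gamma r_k^2+2\gamma\chi^2+C\gamma^2 .\end{aligned}$$
By Proposition 1(4), $\mathcal M_{k+1}\le\mathcal M_k+C(1/\alpha_k-1/\alpha_{k+1})$. These increments sum to at most $C$, and $|\mathcal M_k|\le C$. Telescoping yields
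$$\mathbb E r_\tau^2\le C\Big(\frac1{\gamma K}+\gamma+\chi^2\Big)\le C(K^{-1/2}+\alpha^{-2}).$$

The identity $\bar\omega=\Pi_\Omega\big(\bar\omega-\nabla F_k(\bar\omega)-2\Lambda(\bar\omega-\omega^k)\big)$ implies
$$\|\omega^k-\Pi_\Omega(\omega^k-\nabla F_k(\omega^k))\|\le(2+3\Lambda)r_k .$$
The $\theta$-block of the vector on the left is $(\alpha_k+t_2)G_{\alpha_k}$. The norm of its $\phi$-block is within $C/\alpha$ of $R$. This proves (a).

**Part (b).** Condition on $\tau$ and $\omega^\tau$. Let $\phi^*=\phi^*(\theta^\tau)$, and let $\epsilon_j$ be the expected squared distance to $\phi^*$ after $j$ further steps.

As above, each step is a projected step along a bounded direction whose mean is within $C\gamma_j$ of $\nabla_\phi(\ell_2+t_1p)$. Strong convexity and boundedness of $\Phi$ give
$$\epsilon_{j+1}\le(1-2\mu\gamma_j)\epsilon_j+C\gamma_j^2\le\frac j{j+2}\epsilon_j+\frac C{(j+2)^2}.$$
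Multiplying by $(j+1)(j+2)$ and summing gives $\epsilon_K\le C/K$. Proposition 2 then gives $\mathbb E R(\theta^\tau,\hat\phi)^2\le C/K$.

For the network,
$$\alpha_\tau\|G_{\alpha_\tau}(\theta^\tau,\hat\phi)\|\le\|\nabla_\theta F_\tau(\omega^\tau)\|+\Lambda\|\phi^\tau-\phi^*\|+\Lambda\|\hat\phi-\phi^*\| .$$
By (a), Proposition 2 and the bound on $\epsilon_K$, each term has second moment at most $C(K^{-1/2}+\alpha^{-2})$. The last claim follows from $2\alpha^{-2}K^{-1/2}\le K^{-1}+\alpha^{-4}$.

**The setting without boxes.** Let $t_1=t_2=0$, and let $\phi$ denote the learned coordinates. Each $\hat\ell_2$ is $\mu$-strongly convex, and $\|\nabla\hat\ell_2(0)\|\le C$.

If $\|\phi^{k+1}\|\ge C/\mu$, then $\langle\nabla\hat\ell_2(\phi^{k+1}),\phi^{k+1}\rangle\ge0$. The relation $\phi^{k+1}=\phi^k-\gamma\nabla\hat\ell_2(\phi^{k+1})$ then gives $\|\phi^{k+1}\|\le\|\phi^k\|$. So all iterates lie in the ball of radius $\max\{\|\phi^0\|,C/\mu\}$.

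The groundings are bounded too, because $\alpha\|\bar z-f\|^2\le\|Ws_\theta-b\|^2$. Sufficiently large fixed boxes thus leave the run unchanged and make $R=\|\nabla_\phi\ell_2\|$ along it. ∎

## C Proof of Theorem 2

### C.1 Part (a)

The network will rotate the data. The optimal rules rotate with it, and the grounding always pushes the network in the same direction.

**Instance.** Let
$$J=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix},\quad A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad M=I-\epsilon\begin{pmatrix}2&0&1\\0&1&1\\1&1&2\end{pmatrix},\quad\Sigma=\lambda(M^{-1}-I).$$
The matrix multiplying $\epsilon$ is positive definite. Fix $\epsilon=\epsilon(\lambda)>0$ so small that $\frac12I\preceq M\preceq I$ and $\Sigma\preceq I/48$.

Let $x$ be uniform on the columns of $\sqrt3\,\Sigma^{1/2}$ and their negatives. Then $\mathbb Ex=0$, $\mathbb Exx^{\mathsf T}=\Sigma$ and $\|x\|\le1/4$. There are no label coordinates; appending a constant label $y=0$ does not affect the bound.

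Let $o_\theta=\exp(\theta A)$ and $O_\theta=\operatorname{diag}(o_\theta,1)$, so that $o_\theta JO_\theta^{\mathsf T}=J$. Choose $U_1\in\mathbb R^{3\times2}$ and $U_2\in\mathbb R^{4\times3}$ with orthonormal columns orthogonal to $e$. With $E$ the $3\times4$ all-one matrix, set
$$f_\theta(x)=\tfrac12e+U_2O_\theta x,\qquad W^\circ=\tfrac12E+\tfrac14U_1JU_2^{\mathsf T}.$$
All entries of both lie in $[\frac14,\frac34]$, and $H=1$ is valid.

**Optimal rules.** Put $Q=JM$, so that $Q\Sigma=\lambda(J-Q)$. We claim that $\phi^*(\theta)$ is
$$W^*=\tfrac12E+\tfrac14U_1o_\theta QO_\theta^{\mathsf T}U_2^{\mathsf T},\qquad b^*=e .$$
The entries of $W^*$ lie in $[\frac14,\frac34]$. The residual $r=W^*f-e=\frac14U_1o_\theta Qx$ has mean zero, and
$$\mathbb E\,rf^{\mathsf T}=\tfrac14U_1o_\theta Q\Sigma O_\theta^{\mathsf T}U_2^{\mathsf T}=\lambda(W^\circ-W^*).$$
Both partial gradients of $\ell_2$ vanish, which proves the claim for preset and for learned $b$.

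**Network gradient at the optimal rules.** The unconstrained grounding satisfies
$$f-\bar z=W^{\mathsf T}(\alpha I+WW^{\mathsf T})^{-1}(Wf-b). \tag{7}$$
We have
$$W^*W^{*\mathsf T}=ee^{\mathsf T}+\tfrac1{16}U_1o_\theta QQ^{\mathsf T}o_\theta^{\mathsf T}U_1^{\mathsf T}\succeq I/64.$$
With $T=(16\alpha I+QQ^{\mathsf T})^{-1}$, formula (7) at $\phi^*$ becomes $f-\bar z=U_2O_\theta Q^{\mathsf T}TQx$. Since $0\preceq Q^{\mathsf T}TQ\preceq I$, we get $\bar z\in[\frac14,\frac34]^4$, so the box is inactive.

Using $\partial_\theta f=U_2O_\theta J^{\mathsf T}AJx$,
$$\begin{aligned}G_\alpha(\theta,\phi^*)&=2\operatorname{tr}(J^{\mathsf T}A^{\mathsf T}JQ^{\mathsf T}TQ\Sigma)\\&=2\lambda\operatorname{tr}\big(J^{\mathsf T}A^{\mathsf T}JQ^{\mathsf T}T(J-Q)\big)=2\lambda\operatorname{tr}(A^{\mathsf T}JQ^{\mathsf T}T).\end{aligned}$$
The last step uses that the product of a skew matrix and a symmetric matrix has trace zero.

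Write $Q=(P,\kappa)$, where $P=\operatorname{diag}(1-2\epsilon,1-\epsilon)$ and $\kappa=-\epsilon(1,1)^{\mathsf T}$. Then $JQ^{\mathsf T}=P$, and the $2\times2$ inverse formula gives
$$T=\frac{(16\alpha+\operatorname{tr}QQ^{\mathsf T})I-P^2-\kappa\kappa^{\mathsf T}}{\det(16\alpha I+QQ^{\mathsf T})}.$$
Now $\operatorname{tr}(A^{\mathsf T}P)=\operatorname{tr}(A^{\mathsf T}P^3)=0$ and $\kappa^{\mathsf T}A^{\mathsf T}P\kappa=\epsilon^3$. Hence, for every $\theta$,
$$G_\alpha(\theta,\phi^*(\theta))=-\frac{2\lambda\epsilon^3}{\det(16\alpha I+QQ^{\mathsf T})}\le-\frac{2\lambda\epsilon^3}{(16\alpha+1)^2}. \tag{8}$$

**Arbitrary rules.** In this step all constants depend only on $\lambda$. There is a radius $r_0>0$, independent of $\theta$ and $\alpha$, such that $WW^{\mathsf T}\succeq I/100$ whenever $\|\phi-\phi^*\|\le r_0$.

On this ball, (7) is $C/(1+\alpha)$-Lipschitz in $\phi$ for all $\alpha>0$. After shrinking $r_0$, the grounding stays in $[0,1]^4$, so (7) remains valid. By (8) and Proposition 2, on the ball,
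$$|G_\alpha(\theta,\phi)|\ge\frac{2\lambda\epsilon^3}{(16\alpha+1)^2}-\frac{C}{1+\alpha}R(\theta,\phi).$$
Outside the ball, Proposition 2 gives $R\ge r_0/C$. Together these prove (a). ∎

### C.2 Part (b)

Take $f\equiv0$, $W^\circ=(\frac12,\frac12)$ and $y\sim\mathrm{Bernoulli}(\pi)$, where $\pi=\frac12\pm\epsilon$ and $\epsilon=1/(8\sqrt S)$.

For $b=1$, the optimal weight of $y$ is $(\pi+\lambda/2)/(\pi+\lambda)$. For learned $b$, the optimal bias is $\pi\lambda/(2\lambda+2\pi(1-\pi))$. In either case, the two optima are at distance at least $c'\epsilon$ for some $c'=c'(\lambda)>0$.

The two laws of the sample have KL divergence at most $16S\epsilon^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$. So the test that chooses the optimum nearer to the algorithm's output errs with probability at least $1/4$ under one of them. Under that law, $\mathbb E\|\phi-\phi^*\|^2\ge(c'\epsilon)^2/16$. Proposition 2 completes the proof. ∎

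## D Proof of Theorem 3

Write $\Psi=\Psi_\alpha$. No constant below depends on $t_1$. Put
$$g_k=\nabla_\theta\Psi(\theta^k,W^k),\qquad D_k=\mathbb E_k\|W^{k+1}-W^k\|_1,\qquad I_k=\mathbf 1\{W^{k+1}\ne W^k\}.$$
Since the matrices are Boolean, $\mathbb E_kI_k\le D_k$.

**Update of $W$.** Abbreviate $W=W^k$, $q=\ell_2(\cdot\,;\theta^k)$ and $\hat q=\hat\ell_2(\cdot\,;\theta^k)$. Set
$$\Delta=\|\widetilde W-W\|_1,\qquad\varepsilon=\sup_{[0,1]^{m\times n}}\|\nabla\hat q-\nabla q\|_\infty .$$
Because $W$ is Boolean, $\langle\nabla p(W),\widetilde W-W\rangle=\Delta$. For the same reason, the expectation of $\|W^{k+1}-W\|_1$ given the batch is $\Delta$. In particular $D_k=\mathbb E_k\Delta$.

Comparing $\widetilde W$ with $W$ in (2) gives $\hat q(\widetilde W)+t_1\Delta\le\hat q(W)$. Hence
$$q(\widetilde W)\le q(W)-(t_1-\varepsilon)\Delta .$$
The function $q$ is quadratic, and the rounding is unbiased and independent across entries. Therefore
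$$\mathbb E_k[q(W^{k+1})\mid\text{batch}]=q(\widetilde W)+\sum_{ij}(\lambda+\mathbb Es_{\theta^k,j}^2)\widetilde W_{ij}(1-\widetilde W_{ij})\le q(\widetilde W)+t_*\Delta .$$
By Proposition 1(2), $\Psi-q$ is $(C/\alpha)$-Lipschitz in $W$ for $\|\cdot\|_1$. Combining these three facts,
$$\mathbb E_k[\Psi(\theta^k,W^{k+1})\mid\text{batch}]\le\Psi(\theta^k,W)-(\delta-\varepsilon-C/\alpha)\Delta .$$

The quantity $\varepsilon$ is at most $C$ times the largest sampling error among the first and second moments of $s_{\theta^k}$. For large $C_1$, condition (5) and Hoeffding's inequality give $C/\alpha\le\delta/4$ and
$$\Pr\nolimits_k(\varepsilon>\delta/4)\le C\exp(-N\delta^2/C)\le C/K.$$
Since $\varepsilon\Delta\le C$ always, we obtain
$$\mathbb E_k\Psi(\theta^k,W^{k+1})\le\Psi(\theta^k,W^k)-\tfrac\delta2D_k+C/K. \tag{9}$$

**Few flips imply stationarity.** Let $\hat V_{ij}$ be $V_{ij}$ computed from $\hat q$. If $|\widetilde W_{ij}-W_{ij}|=1$, then $\hat V_{ij}\le C\le C\Delta$. Otherwise the direction $1-2W_{ij}$ is feasible at $\widetilde W_{ij}$, and optimality in (2) gives
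$$(1-2W_{ij})\,\partial_{ij}\hat q(\widetilde W)+t_1+|\widetilde W_{ij}-W_{ij}|\ge0 .$$
As $\nabla\hat q$ is $C$-Lipschitz, again $\hat V_{ij}\le C\Delta$. Jensen's inequality gives $V_{ij}\le\mathbb E_k\hat V_{ij}$, so
$$V(\theta^k,W^k)\le CD_k. \tag{10}$$

**Update of $\theta$.** For each method we find a function $\mathcal L_k\ge-C$ with $\mathbb E\mathcal L_0\le C$ and
$$\mathbb E_k\mathcal L_{k+1}\le\mathcal L_k-\tfrac\beta2\|g_k\|^2-\big(\tfrac\delta2-C\beta\big)D_k+C/K. \tag{11}$$

*With (3).* Let $\beta=K^{-1/2}$ and $\mathcal L_k=\Psi(\theta^k,W^k)$. The step is $-\beta\nu$, where $\nu=\hat{\mathbb E}\nabla_\theta\psi_\alpha(\theta^k,W^{k+1};\xi)$. Let $\nu_0$ be the same average at $W^k$, so that $\mathbb E_k\nu_0=g_k$. All gradients are bounded, so
$$\langle\nabla_\theta\Psi(\theta^k,W^{k+1}),\nu\rangle\ge\langle g_k,\nu_0\rangle-CI_k.$$
By smoothness,
$$\mathcal L_{k+1}\le\Psi(\theta^k,W^{k+1})-\beta\langle g_k,\nu_0\rangle+C\beta I_k+C\beta^2 .$$
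Taking expectations and using (9) gives (11).

*With variance reduction.* Let $\beta=1/(2L\sqrt B)$, $\sigma_k=\|\hat g^k-g_k\|^2$ and $\mathcal L_k=\Psi(\theta^k,W^k)+\frac{\beta B}2\sigma_k$. A refresh has mean squared error at most $C/B$, so $\mathbb E\mathcal L_0\le C$. Write $\mathbb E'$ for expectation given the history and $W^{k+1}$.

If $I_k=0$, smoothness and unbiasedness of the gradient difference give
$$\Psi(\theta^{k+1},W^k)\le\Psi(\theta^k,W^k)-\tfrac\beta2\|g_k\|^2-\tfrac\beta2(1-L\beta)\|\hat g^k\|^2+\tfrac\beta2\sigma_k,$$
$$\mathbb E'\sigma_{k+1}\le C/B^2+(1-1/B)\sigma_k+L^2\beta^2\|\hat g^k\|^2 .$$
Add $\beta B/2$ times the second inequality to the first. The terms in $\|\hat g^k\|^2$ can be dropped, because $1-L\beta-BL^2\beta^2\ge\frac14$.

If $I_k=1$, then $\theta^{k+1}=\theta^k$, $\mathbb E'\sigma_{k+1}\le C/B$ and $\|g_k\|\le C$. In both cases, therefore,
$$\mathbb E'\mathcal L_{k+1}\le\Psi(\theta^k,W^{k+1})+\tfrac{\beta B}2\sigma_k-\tfrac\beta2\|g_k\|^2+C\beta I_k+C\beta/B .$$
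Since $\beta/B\le1/K$, inequality (9) gives (11).

**Convergence.** For both methods $\beta\le K^{-1/3}$, so (5) gives $C\beta\le\delta/4$ when $C_1$ is large. Summing (11),
$$\frac\beta2\sum_{k<K}\mathbb E\|g_k\|^2+\frac\delta4\sum_{k<K}\mathbb ED_k\le C.$$
The second sum bounds the expected number of flips and, by (10), gives $\mathbb EV\le C/(\delta K)$. The first gives $\mathbb E\|aG_\alpha\|^2\le C/(\beta K)$, which is the stated network bound in each case.

In expectation, variance reduction uses at most $K+B(1+K/B+C/\delta)$ additional examples. By (5), this is at most $CK$. ∎

## E Proof of Theorem 4

**Instance.** Use the standard boxes and a single example with $y=1$. Let $e_1=(1,0,0)^{\mathsf T}$ and
$$A=\begin{pmatrix}1&1&0\\0&1&0\\0&0&1\end{pmatrix},\qquad W^\circ=(A,\tfrac12e_1),\qquad P=\alpha(\alpha I+AA^{\mathsf T})^{-1}.$$
Then $t_*=10$. For $\alpha\ge1$ we have $0\preceq P\preceq I$, $P_{13}=P_{23}=0$, $P_{33}\ge\frac12$ and
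$$|P_{12}|=\frac\alpha{\alpha^2+3\alpha+1}\ge\frac1{5\alpha}.$$

Let $\epsilon=c_0|P_{12}|$ for a small absolute constant $c_0$, and let $\bar\zeta=(0,-\frac34,-\frac12)^{\mathsf T}$. Define $\zeta(\theta)$ by $\zeta_3<0$ and
$$\zeta_1=-\epsilon\cos2\theta,\qquad e_1^{\mathsf T}P(\zeta-\bar\zeta)=\tfrac\epsilon2(\sin\theta-\cos\theta),$$
$$\zeta^{\mathsf T}P\zeta-\bar\zeta^{\mathsf T}P\bar\zeta=\tfrac\epsilon2(\sin\theta+\cos\theta).$$
These equations successively determine $\zeta_1$, $\zeta_2+\frac34$ and $\zeta_3^2-\frac14$ as trigonometric polynomials of bounded degree. Their coefficients are $O(c_0)$, uniformly in $\alpha$.

Thus $f_\theta=A^{-1}(\zeta+e-\frac12e_1)$ is within $O(c_0)$ of the constant $(\frac14,\frac14,\frac12)$ in the $C^2$ norm. For small $c_0$, it takes values in $[\frac18,\frac78]^3$ and $H=1$ is valid.

**Reduction to two matrices.** Let $\delta=t_1-t_*\le\epsilon/2\le1$. Suppose a Boolean $W$ differs from $W^\circ$ in an entry $(i,j)\ne(1,4)$. Every coordinate of $Ws_\theta-e$ has absolute value at most $3$, so $V_{ij}\ge18-6-t_1\ge1$. Hence $R\ge1$.

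It remains to treat $W=(A,we_1)$ with $w\in\{0,1\}$. Its residual is $r=\zeta+(w-\frac12)e_1$.

**The two cases.** For $\alpha\ge\bar\alpha$, the bound $\|\bar z-f\|\le C/\alpha$ makes the grounding box inactive. Then $\psi_\alpha=r^{\mathsf T}Pr$. Up to a constant, this equals $\epsilon\sin\theta$ if $w=1$ and $\epsilon\cos\theta$ if $w=0$. Differentiating $\psi_\alpha$ and $\ell_2$ gives
$$\begin{aligned}w=1:&\quad\alpha G_\alpha=\epsilon\cos\theta,&&V_{14}=(-2\epsilon\cos2\theta-\delta)_+,\\ w=0:&\quad\alpha G_\alpha=-\epsilon\sin\theta,&&V_{14}=(2\epsilon\cos2\theta-\delta)_+ .\end{aligned}$$

Suppose $\alpha|G_\alpha|\le\epsilon/2$. Then $\cos2\theta\le-\frac12$ in the first case and $\cos2\theta\ge\frac12$ in the second. Either way $V_{14}\ge\epsilon/2$, so $R\ge\epsilon/2$. We conclude that $\alpha|G_\alpha|+R\ge\epsilon/2\ge c_0/(10\alpha)$ for every $\theta$ and every Boolean $W$. The theorem follows with $c=c_0/10$. ∎
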